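# The unavoidable cost of coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

A model fitted to a whole population can serve a group worse than a model of the same kind fitted to that group alone. Dwork, Immorlica, Kalai and Leiserson called the worst-case loss of accuracy the *cost of coupling*, and showed that it is at least 1/4 for linear models and for decision trees of bounded size. We ask whether any model class avoids it. For binary classification and every family of possibly overlapping groups, we show that the infimum of the cost over all learnable classes is exactly 0, 1/4 or 1/2. It is 0 if and only if the groups have finite Littlestone dimension, and 1/2 if and only if they have infinite VC dimension.

The constant 1/4 also marks the onset of the curse of dimensionality. With $n$ binary attributes and one real feature, cost $\epsilon$ requires VC dimension $(2-4\epsilon)^n$, while any fixed cost above 1/4 is available in dimension $O(\log n)$. In particular, neural networks and forests of subexponential size have cost at least $1/4-o(1)$ on such inputs. For real-valued predictors, the Littlestone dimension separates polynomial from exponential dependence on $1/\epsilon$. Finally, every infinite learnable class has cost at least 1/3 on the groups that it can itself recognize, and this is tight.

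## 1 Introduction

Choosing a model class also determines which groups must compete for accuracy. Dwork et al. (2017) made this precise by comparing the best single classifier in a class with the best *decoupled* classifier, which uses a separate member of the class on each group. When the second is better, every single classifier leaves some group with a complaint: another model of the same kind would have served it better. They showed that the difference in error can reach 1/4 for linear models and bounded-size trees, even when the model sees the sensitive attribute. They suggested that neural networks and forests behave similarly, and that coupling is how common classes escape the curse of dimensionality.

Is this a defect of particular classes, or of learning itself? The question matters most when groups overlap. Decoupling needs a partition, and it is seldom clear which partition to use. A class with a small cost of coupling for every group of interest would remove this choice. Ordinary loss minimization would then leave no sizable group with a substantial complaint.

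Two examples show what can happen. First let the groups be age thresholds, and let a model be a step function of age with at most $m$ jumps. A decoupled model can have $m$ jumps on each side of a threshold. A single model reproduces only half of them, and errs on a quarter of a suitably chosen population, however large $m$ is.

Next let each group be one postal code, and let a model consist of a default rule and special rules for at most $m$ codes. Decoupling one code from the rest adds only one special rule. Discarding a random special rule returns the model to the class and affects each person with probability at most $1/(m+1)$.

We show that these two examples describe all group families of finite VC dimension. If the family is learnable online, that is, if it has finite Littlestone dimension, then some learnable class has arbitrarily small cost. Otherwise every learnable class has cost at least 1/4, and trees of bounded size come arbitrarily close to this value. The constant that Dwork et al. found in their examples is therefore universal.

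**Remark.** Like the original definition, our lower bounds are worst-case over distributions. They do not say that a given data set exhibits a tradeoff. Our upper bounds concern representation and sample size, and make no claim about running time. We take no position on when sensitive attributes should be used.

Our results are: (a) the exact infimum of the cost of coupling, for every group family and every number of parts; (b) bounds on the VC dimension needed for a given cost, with a sharp transition at 1/4; (c) an account of how much larger models and real-valued outputs help; and (d) the optimal constant when the groups are as complex as the model.

### 1.1 Related Work

The closest work is Theorem 1 of Dwork et al. (2017), which treats three specific classes. Ustun et al. (2019) choose partitions for decoupling under preference guarantees. Wang et al. (2021) bound the benefit of splitting, relative to a group-blind classifier, in terms of the group distributions. Kleinberg and Mullainathan (2019) derive inequity from simple prediction rules, and Than (2026) derives tradeoffs for classes that fit some group poorly. To our knowledge, no earlier work determines the least cost achievable by a learnable class.

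Multi-group learning (Rothblum and Yona, 2021; Tosh and Hsu, 2022) competes with a benchmark class on many overlapping groups. Near-optimal sample complexity is now attainable with an optimization oracle (Okoroafor, 2026). These methods generally output models outside the benchmark class, so a group may still prefer another model of the deployed kind. Ardeshir et al. (2026) analyze empirical risk minimization when each group is realizable.

Błasiok et al. (2024) ask when plain loss minimization yields multicalibration (Hébert-Johnson et al., 2018). For each distribution, they show that it does so at all but a few network sizes, against auditors of a fixed size, and that regularization removes the exceptions. Here the class is fixed before the distribution, and each group's alternative is as complex as the model itself.

Our tools have classical sources. The upper bound for Littlestone families uses the rank argument of Littlestone (1988), and the accompanying count of leaves is known (Bhaskar, 2021). Lemma 5 and the first step of Theorem 5 adapt arguments about indiscernible sequences from model theory (see Simon, 2015). Alon et al. (2019) used Ramsey theory to connect the Littlestone dimension to privacy. The finite case of Theorem 5 uses the error correction of von Neumann (1956).

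## 2 Preliminaries

Let $\mathcal X$ be a nonempty set of examples. A *classifier* is a function $c:\mathcal X\to\{0,1\}$. A *class* is a set of classifiers that **contains both constant functions**. It is *learnable* if its VC dimension is finite. We fix a learnable *base class* $\mathcal H$ of models that the designer wants to keep available. It may consist of the constants alone.

For a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$, the loss is $\ell_{\mathcal D}(c)=\Pr[c(x)\ne y]$. Distributions have finite support. This only strengthens our lower bounds, and the proofs of our upper bounds apply to any distribution for which the losses are defined.

A *group* is a subset of $\mathcal X$, identified with its indicator function, and $\mathcal G$ is a family of groups. The loss conditional on $x\in g$ is $\ell_{\mathcal D g}$. A *group tree* is a binary decision tree whose internal nodes test membership in groups of $\mathcal G$. Placing a classifier at each leaf turns it into a classifier. We write:

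- $\gamma_g(a,b)$ for the classifier equal to $a$ on $g$ and to $b$ elsewhere;
- $\gamma_K(\mathcal C)$ for the group trees with at most $K$ leaves, labeled from $\mathcal C$;
- $\mathcal T_D$ for the group trees of depth at most $D$, labeled from $\mathcal H$.

Let $M(D)$ be the largest number of leaves reached by points of $\mathcal X$ in a group tree of depth at most $D$. The *splitting depth* of $\mathcal G$ is
$$L=\sup\{D : M(D)=2^D\}.$$
This is the Littlestone dimension of the dual family, in which points and groups exchange roles. A family has finite Littlestone dimension if and only if its dual does (Shelah, 1978; see Alon et al., 2019). Repeatedly halving a shattered set shows that $\mathrm{VC}(\mathcal G)<2^{L+1}$ when $L$ is finite.

For example, the values of one categorical attribute have $L\le1$, and $n$ unconstrained binary attributes have $L=n$. Thresholds on a real attribute have $L=\infty$ and VC dimension 1.

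**Notation.** We put $v=\max\{\mathrm{VC}(\mathcal G),\mathrm{VC}(\mathcal H)\}$. A function *separates* two points if it takes different values on them. The *patterns* of a class on a tuple of points are the restrictions of its members. By the lemma of Sauer (1972), VC dimension at most $d$ allows at most $(em/d)^d$ patterns on $m\ge d$ points.

## 3 A trichotomy for the cost of coupling

For classes $\mathcal C$ and $\mathcal F$, define
$$\operatorname{gap}(\mathcal C,\mathcal F)=\sup_{\mathcal D}\Big[\inf_{c\in\mathcal C}\ell_{\mathcal D}(c)-\inf_{f\in\mathcal F}\ell_{\mathcal D}(f)\Big],
\qquad
\operatorname{cost}_K(\mathcal C,\mathcal G)=\operatorname{gap}\big(\mathcal C,\gamma_K(\mathcal C)\big).$$
The second quantity is the supremum of the cost of coupling of Dwork et al. over partitions given by group trees with at most $K$ leaves. We omit the subscript when $K=2$, where the partition is a group and its complement.

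Lemma 1 of Dwork et al. shows that a large cost forces a tradeoff between groups. Conversely, a small cost protects all groups at once.

**Lemma 1.** *Suppose $\operatorname{cost}(\mathcal C,\mathcal G)\le\epsilon$, and $\hat c\in\mathcal C$ minimizes $\ell_{\mathcal D}$ to within $\eta$. Then for every $c\in\mathcal C$, and every $g$ that is a group or the complement of one,*
$$\Pr[x\in g]\,\big(\ell_{\mathcal Dg}(\hat c)-\ell_{\mathcal Dg}(c)\big)\le\epsilon+\eta.$$

*Proof.* The left side equals $\ell_{\mathcal D}(\hat c)-\ell_{\mathcal D}(\gamma_g(c,\hat c))$, and $\gamma_g(c,\hat c)\in\gamma_2(\mathcal C)$. ∎

Empirical risk minimization finds such a $\hat c$ from $O(\mathrm{VC}(\mathcal C)/\eta^2)$ examples. Our main theorem says when a suitable class exists.

**Theorem 1.** *For every group family $\mathcal G$, every base class $\mathcal H$ and every $K\ge2$,*
$$\inf_{\text{learnable }\mathcal C\supseteq\mathcal H}\operatorname{cost}_K(\mathcal C,\mathcal G)=
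\begin{cases}
0&\text{if }\mathcal G\text{ has finite Littlestone dimension},\\[2pt]
\frac12\left(1-\frac1K\right)&\text{if it does not, but }\mathrm{VC}(\mathcal G)<\infty,\\[2pt]
\frac12&\text{if }\mathrm{VC}(\mathcal G)=\infty.
\end{cases}$$

The remaining proofs appear in Appendix A.

The middle value is the error of serving one of $K$ equal parts perfectly and tossing a coin for everyone else. No learnable class has a better guarantee.

The infimum is approached by familiar classes. Trees of bounded *depth* work in the first case, and trees of bounded *size* in the second:
$$\operatorname{cost}_K(\mathcal T_D,\mathcal G)\le\frac{(K-1)L}{D+1},\qquad
\operatorname{cost}_K(\gamma_m(\mathcal H),\mathcal G)\le\frac12\Big(1-\frac1K\Big)+\frac{K-1}{m+1}.\tag{1}$$

For the middle lower bound, we find many pairs of points such that no member of $\mathcal C$ separates more than $\mathrm{VC}(\mathcal C)$ of them. Decoupling multiplies the number of separated pairs by $K$. Returning to $\mathcal C$ at cost $\epsilon$ retains a fraction $1-2\epsilon$ of them. Since the two steps can be repeated, $K(1-2\epsilon)$ cannot exceed 1.

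## 4 Coupling and the curse of dimensionality

A finite group family always falls under the first case of Theorem 1, so the question becomes quantitative. Let $V(\epsilon)$ be the least VC dimension of a class $\mathcal C\supseteq\mathcal H$ with $\operatorname{cost}(\mathcal C,\mathcal G)\le\epsilon$.

Say that the setting has *free features* if $\mathcal X=\mathcal A\times\mathcal W$, the groups depend only on $\mathcal A$, and $\mathcal H$ contains infinitely many classifiers that depend only on $\mathcal W$. Thresholds on one real feature suffice.

**Theorem 2.** *Suppose $1\le L<\infty$ and $0<\epsilon\le1/2$.*

1. *$V(\epsilon)=O(vm\log 2m)$, where $m=M(\lfloor L/\epsilon\rfloor)\le(e/\epsilon)^L$. If $\epsilon>1/4$, the same bound holds with $m=\lceil1/(\epsilon-1/4)\rceil$.*
2. *With free features, $V(\epsilon)\ge(2-4\epsilon)^L$.*
3. *On any domain, if $\epsilon\le1/20$, then*
$$V(\epsilon)\ge\max\Big\{2^{\lfloor L/8\rfloor},\ \tfrac1{128}M\big(\lfloor 1/(3\epsilon)\rfloor\big)\Big\}.$$

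With free features, then, any fixed cost above 1/4 is available in dimension $O(v)$, and any fixed cost below 1/4 requires dimension exponential in $L$. Parts 1 and 3 also determine the exponent of $1/\epsilon$ for each individual family:
$$\limsup_{\epsilon\to0}\frac{\log V(\epsilon)}{\log(1/\epsilon)}=\limsup_{D\to\infty}\frac{\log M(D)}{\log D}.$$

General-purpose classes treat their inputs symmetrically. For them, these bounds apply to a single sensitive bit fixed in advance.

**Corollary 1.** *Let $\mathcal C$ have VC dimension $d$ and be closed under permutations of $n$ binary attributes. Let $g$ be the group given by one of these attributes.*

1. *If $\mathcal X=\{0,1\}^n\times\mathbb R$ and $\mathcal C$ contains the thresholds on the real feature, then $\operatorname{cost}(\mathcal C,\{g\})\ge\frac12-\frac14d^{1/n}$.*
2. *If $\mathcal X=\{0,1\}^n$ and $d<2^{\lfloor n/8\rfloor}$, then $\operatorname{cost}(\mathcal C,\{g\})>1/20$.*

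ReLU networks and forests of size $s$ have VC dimension polynomial in $s$ and $n$ (Goldberg and Jerrum, 1995). For $s=2^{o(n)}$, the first bound is $1/4-o(1)$. This gives the lower bounds anticipated by Dwork et al., with no analysis of the architecture.

### 4.1 Discussion: the choice of benchmark

The obstruction comes from comparing a model with others of its own kind. Suppose groups may appeal only to the base class $\mathcal H$. Replacing a tree by a member of $\mathcal H$ on one group adds a single leaf. By Lemma 7(a), a loss minimizer over $\gamma_m(\mathcal H)$ then has weighted excess loss at most $1/(m+1)$ on every group, whatever the family. But a group that is shown a large tree may reasonably ask how well a large tree could have served it. The cost of coupling measures that comparison.

## 5 Larger models and real-valued outputs

One might allow the single model to be larger than each decoupled model. Enlarging it by a factor of about $K$ lets it contain all of them. The next theorem gives the exact factor when an error of $\epsilon$ is tolerated.

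**Theorem 3.** *Suppose $L=\infty$, $\epsilon\ge0$ and $\lambda=K(1-2\epsilon)>1$. Every sequence of classes satisfying*
$$\operatorname{gap}\big(\mathcal C_{j+1},\gamma_K(\mathcal C_j)\big)\le\epsilon\qquad(j=0,1,2,\dots)\tag{2}$$
*has $\mathrm{VC}(\mathcal C_j)\ge\lambda^{j-1}$ for $j\ge1$. If $\mathrm{VC}(\mathcal G)<\infty$, some such sequence has $\mathcal C_0=\mathcal H$ and $\mathrm{VC}(\mathcal C_j)=O(j\lambda^j)$ as $j\to\infty$.*

One might instead allow outputs $z\in[0,1]$, with loss $|y-z|$ for randomized classification or $(y-z)^2$ for regression. Define the cost with either loss. Define $V$ and $v$ using the pseudo-dimension of a class, which is the VC dimension of the sets $\{(x,t):c(x)\ge t\}$. The base class is now assumed to have finite pseudo-dimension.

**Theorem 4.** *For real-valued outputs and either loss:*

1. *If $1\le L<\infty$ and $0<\epsilon\le1/2$, then $V(\epsilon)=O(vm\log2m)$ with $m=(e/\epsilon)^L$.*
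2. *If $L=\infty$ and $\mathrm{VC}(\mathcal G)<\infty$, then $V(\epsilon)=2^{\Theta(1/\epsilon)}$ as $\epsilon\to0$.*
3. *If $\mathrm{VC}(\mathcal G)=\infty$, then $V(\epsilon)=\infty$ for $\epsilon\le1/16$.*

The same three cases appear. Real values remove the barrier in the middle case, at an exponential price.

## 6 Groups that the model can recognize

So far the groups were fixed before the class. Work on multicalibration suggests protecting every group that can be identified computationally. A natural version is to protect every group that the model class can itself express, that is, to take $\mathcal G=\mathcal C$.

**Theorem 5.** *For binary classification:*

1. *Every infinite learnable class has $\operatorname{cost}(\mathcal C,\mathcal C)\ge1/3$. On an infinite domain, equality holds for the class of constants, singletons and complements of singletons.*
2. *If $\operatorname{cost}(\mathcal C,\mathcal C)\le1/40$ and there are $N$ points of which every two are separated by a member of $\mathcal C$, then $\mathrm{VC}(\mathcal C)\ge N/128$.*

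Part 2 applies to finite classes. A class with a small cost on its own groups has, up to a constant factor, the dimension of a lookup table for all the individuals it can tell apart.

## 7 Conclusions

Whether a learnable class can make decoupling nearly unnecessary depends only on the groups. It can exactly when they have finite Littlestone dimension. Otherwise the tradeoff of 1/4 holds for every learnable class.

Two quantitative questions remain. We have not determined the base of the exponential in Theorem 2. Also, our bounds near 1/4 use a very large number of distinct feature values. On the bare cube $\{0,1\}^n$ we prove an exponential lower bound only for $\epsilon\le1/20$, and we do not know where between 1/20 and 1/4 the transition lies.

## References

N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

N. Ardeshir, S. Deng, D. Hsu, and J. Liu. Group-realizable multi-group learning by minimizing empirical risk. arXiv:2601.16922, 2026.

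S. Bhaskar. Thicket density. *Journal of Symbolic Logic*, 2021.

J. Błasiok, P. Gopalan, L. Hu, A. T. Kalai, and P. Nakkiran. Loss minimization yields multicalibration for large neural networks. *ITCS*, 2024.

C. Dwork, N. Immorlica, A. T. Kalai, and M. Leiserson. Decoupled classifiers for fair and efficient machine learning. arXiv:1707.06613, 2017.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

J. Kleinberg and S. Mullainathan. Simplicity creates inequity. *EC*, 2019.

N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

P. Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026.

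G. N. Rothblum and G. Yona. Multi-group agnostic PAC learnability. *ICML*, 2021.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory A*, 1972.

S. Shelah. *Classification Theory and the Number of Non-Isomorphic Models*. North-Holland, 1978.

P. Simon. *A Guide to NIP Theories*. Cambridge University Press, 2015.

K. Than. No-free-fairness: Fundamental limits and trade-offs in learning systems. arXiv:2606.17810, 2026.

C. Tosh and D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*, 2022.

B. Ustun, Y. Liu, and D. Parkes. Fairness without harm: Decoupled classifiers with preference guarantees. *ICML*, 2019.

J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.

H. Wang, H. Hsu, M. Diaz, and F. P. Calmon. To split or not to split: The impact of disparate treatment in classification. *IEEE Transactions on Information Theory*, 2021.

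## A Proofs

Say that $f$ is *$\epsilon$-close* to $\mathcal C$ if there is a random $c\in\mathcal C$, with finitely many possible values, such that $\Pr[c(x)\ne f(x)]\le\epsilon$ for every $x$. Errors add when such random replacements are made in succession.

**Lemma 2.** *(a) If $\operatorname{gap}(\mathcal C,\mathcal F)\le\epsilon$, then for every $f\in\mathcal F$ and every distribution $\mu$ on $\mathcal X$, some $c\in\mathcal C$ has $\mu(c\ne f)\le\epsilon$. If $\mathcal X$ is finite, $f$ is also $\epsilon$-close to $\mathcal C$.*

*(b) If every $f\in\mathcal F$ is $\epsilon$-close to $\mathcal C$, then $\operatorname{gap}(\mathcal C,\mathcal F)\le\epsilon$. This holds for any loss with values in $[0,1]$.*

*Proof.* For (a), draw $x$ from $\mu$ and label it by $f$. The infimum over $\mathcal C$ is attained, because there are finitely many patterns on the support. The second assertion follows from the minimax theorem. For (b), the random replacement has expected loss at most $\ell_{\mathcal D}(f)+\epsilon$. ∎

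**Lemma 3.** *$\mathrm{VC}(\gamma_m(\mathcal H))=O(vm\log2m)$, and likewise for pseudo-dimension.*

*Proof.* There are at most $4^m$ tree shapes, each with fewer than $2m$ nodes. On $s\ge v$ points, Sauer's lemma allows at most $4^m(es/v)^{2mv}$ patterns. This is less than $2^s$ when $s$ is a large constant times $vm\log2m$. For pseudo-dimension, count patterns on pairs $(x,t)$ in the same way. ∎

**Lemma 4.** *Let $\delta>0$. Suppose every labeling of some $m$ points agrees with a member of $\mathcal C$ on at least $(1/2+\delta)m$ of them. Then $\mathcal C$ has at least $e^{2\delta^2m}$ patterns on these points. If $\delta\ge0.16$, it shatters at least $m/128$ of them.*

*Proof.* By Hoeffding's inequality, one pattern has this much agreement with at most an $e^{-2\delta^2m}$ fraction of the labelings. For $\delta\ge0.16$ this gives at least $e^{0.051m}$ patterns. VC dimension below $m/128$ on these points would allow at most $(128e)^{m/128}<e^{0.046m}$. ∎

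**Lemma 5.** *For every $m$ there is a number $N(m)$ with the following property. Let $U_1,\dots,U_m$ be disjoint sets of $N(m)$ points each, and let $\mathcal C$ be a class. Then there are pairs $P_i\subseteq U_i$ such that no member of $\mathcal C$ separates more than $\mathrm{VC}(\mathcal C)$ of them.*

*Proof.* For fixed $m$ and $q$ and large $N$, every $q$-coloring of $[N]^m$ has a monochromatic box $P_1\times\dots\times P_m$ with all $|P_i|=2$. For $m=1$ this is the pigeonhole principle. If $N'$ works for $m-1$, then for large $N$ two values of the last coordinate induce the same coloring of $[N']^{m-1}$. This gives the inductive step.

Color each tuple in $U_1\times\dots\times U_m$ by the set of patterns of $\mathcal C$ on it. There are at most $2^{2^m}$ colors. Take a monochromatic box, with color $\Lambda\subseteq\{0,1\}^m$.

Suppose $c\in\mathcal C$ separates $P_i$ for every $i\in I$. As a tuple ranges over the box, the values of $c$ on the coordinates in $I$ range over all of $\{0,1\}^I$. All the resulting patterns belong to $\Lambda$. Since $\Lambda$ is also the pattern set of any one tuple in the box, $\mathcal C$ shatters $|I|$ points of that tuple. ∎

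**Lemma 6.** *Let $\epsilon\le1/2$ and $\lambda=K(1-2\epsilon)$. Suppose $\operatorname{gap}(\mathcal C_{i+1},\gamma_K(\mathcal C_i))\le\epsilon$ for $0\le i<j$. Split $\mathcal X$ into $K$ cells by a group tree with $K$ leaves, split each cell by another such tree, and continue for $j$ rounds. Suppose each final cell contains $N(K^j)$ points of which every two are separated by a member of $\mathcal C_0$. Then $\mathrm{VC}(\mathcal C_j)\ge\lambda^j$.*

*Proof.* Apply Lemma 5 to $\mathcal C_j$ and these sets of points, obtaining one pair in each final cell. We claim that in any cell $i$ rounds above the bottom, some member of $\mathcal C_i$ separates at least $\lambda^i$ of the pairs. For $i=0$ this is the hypothesis.

For the inductive step, combine the classifiers obtained for the $K$ subcells of a cell. The result $f\in\gamma_K(\mathcal C_i)$ separates $s\ge K\lambda^i$ pairs in that cell. Apply Lemma 2(a) to the uniform distribution on their $2s$ points. Some $c\in\mathcal C_{i+1}$ differs from $f$ on at most $2\epsilon s$ of these points. It therefore separates at least $(1-2\epsilon)s\ge\lambda^{i+1}$ pairs.

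The claim for $i=j$ and the choice of pairs give the bound. ∎

**Lemma 7.** *(a) Every member of $\gamma_{m+1}(\mathcal H)$ is $\frac1{m+1}$-close to $\gamma_m(\mathcal H)$.*

*(b) If $L<\infty$, every member of $\mathcal T_{D+1}$ is $\frac L{D+1}$-close to $\mathcal T_D$. Also, $M(D)\le\sum_{i\le L}\binom Di$.*

*Proof.* (a) If the tree has $m+1$ leaves, delete a uniformly random leaf and replace its parent by the sibling subtree. Only points that reached the deleted leaf are affected.

(b) For nonempty $U\subseteq\mathcal X$, let $\rho(U)$ be the largest $r$ such that some group tree of depth $r$ has $2^r$ leaves reached by points of $U$. Put $\rho(\emptyset)=-1$. Then $\rho$ is monotone and $\rho(\mathcal X)=L$. For nonempty $U$ and any group $g$, one of $U\cap g$ and $U\setminus g$ has smaller $\rho$ than $U$. Otherwise their two trees could be joined under $g$ to make a deeper one.

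In a given tree, assign to each node the value of $\rho$ on the points that reach it. At each internal node, call one child of smaller value *light*, choosing arbitrarily if no point reaches the node. The path of any point takes at most $L$ light steps. A leaf is determined by the depths of its light steps, which gives the bound on $M(D)$.

Now let the tree have depth at most $D+1$. Choose $t$ uniformly from $\{0,\dots,D\}$, and replace each internal node at depth $t$ by the subtree of its non-light child. The new tree has depth at most $D$. A point is affected only if its step from depth $t$ was light, which has probability at most $L/(D+1)$. ∎

We prove Theorem 3 first, because Theorem 1 uses it.

**Proof of Theorem 3.** Note that $\epsilon<1/2$. Each group $g=\gamma_g(1,0)$ belongs to $\gamma_K(\mathcal C_0)$. Apply Lemma 2(a) to the uniform distribution on two points separated by $g$. It shows that a member of $\mathcal C_1$ separates them too.

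Fix $j$, and choose $r$ with $2^r\ge N(K^j)$. Since $L=\infty$, there is a complete group tree of depth $(K-1)j+r$ with every leaf reached. The first $K-1$ levels below a node contain a tree with exactly $K$ leaves rooted at that node. So we can perform $j$ rounds of $K$-way splits and end at nodes of height at least $r$. Each final cell contains $2^r$ points pairwise separated by groups, and hence by $\mathcal C_1$. Lemma 6, applied to $\mathcal C_1,\dots,\mathcal C_{j+1}$, gives $\mathrm{VC}(\mathcal C_{j+1})\ge\lambda^j$.

For the upper bound, put $m_0=1$ and $m_{j+1}=\lambda m_j+1+2K(j+1)$. Since $\lambda>1$, we have $m_j=O(\lambda^j)$. Let $\mathcal C_j$ consist of the group trees labeled from $\mathcal H$ with depth at most $Kj$ and at most $m_j$ leaves. Lemma 3 gives the stated dimension.

A member of $\gamma_K(\mathcal C_j)$ is a tree of depth at most $K(j+1)$ with $m\le Km_j$ leaves. Order the leaves from left to right, and keep a uniformly random cyclic interval of $\lceil(1-2\epsilon)m\rceil$ of them. Replace each maximal subtree with no kept leaf by a uniformly random constant. The output at any point changes with probability at most $2\epsilon\cdot\frac12=\epsilon$.

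The parent of a replaced subtree has both kept and discarded leaves below it. It is therefore an ancestor of one of the two ends of the interval. There are at most $2K(j+1)$ such nodes, each with at most one replaced child. So the new tree has at most $m_{j+1}$ leaves, and Lemma 2(b) gives (2). ∎

**Proof of Theorem 1.** We first prove (1). We have $\gamma_K(\mathcal T_D)\subseteq\mathcal T_{D+K-1}$. Applying Lemma 7(b) $K-1$ times, and then Lemma 2(b), gives the first bound.

For the second, take a group tree with $K'\le K$ leaves labeled from $\gamma_m(\mathcal H)$. Keep the label of one uniformly random leaf, and replace the others by a uniformly random constant. The output at any point changes with probability $\frac12(1-1/K')\le\frac12(1-1/K)$. The result lies in $\gamma_{m+K-1}(\mathcal H)$, and $K-1$ applications of Lemma 7(a) complete the bound.

Both classes in (1) contain $\mathcal H$. By Lemma 3 they are learnable when $\mathrm{VC}(\mathcal G)<\infty$, which holds in the first two cases of the theorem. Letting $D$ or $m$ grow gives the upper bounds in those cases. In the third case, the cost is at most 1/2 because one of the two constants has loss at most 1/2.

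For the lower bounds, note that the cost is nonnegative because $\mathcal C\subseteq\gamma_K(\mathcal C)$. If $L=\infty$ and $\operatorname{cost}_K(\mathcal C,\mathcal G)<\frac12(1-1/K)$, then Theorem 3 applies to the constant sequence $\mathcal C_j=\mathcal C$ and gives $\mathrm{VC}(\mathcal C)=\infty$.

Finally, suppose $\mathrm{VC}(\mathcal G)=\infty$ and the cost is $1/2-\delta$ with $\delta>0$. For every $m$, the family $\mathcal G\subseteq\gamma_K(\mathcal C)$ shatters some $m$ points. By Lemmas 2(a) and 4, $\mathcal C$ has at least $e^{2\delta^2m}$ patterns on them. By Sauer's lemma, $\mathcal C$ is not learnable. ∎

**Proof of Theorem 2.** *Part 1.* Take $D=\lfloor L/\epsilon\rfloor$. By (1), the cost of $\mathcal T_D$ is at most $\epsilon$. Deleting unreached leaves shows that $\mathcal T_D\subseteq\gamma_{M(D)}(\mathcal H)$. Lemma 7(b) gives $M(D)\le(eD/L)^L\le(e/\epsilon)^L$, and Lemma 3 bounds the dimension. For $\epsilon>1/4$, use the second bound in (1) instead.

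*Part 2.* Infinitely many functions on $\mathcal W$ divide it into infinitely many classes of indistinguishable points. Hence there is an infinite set $W\subseteq\mathcal W$ whose elements are pairwise separated by $\mathcal H$. Take a complete group tree of depth $L$ with every leaf reached. The cell of each leaf contains $\{a\}\times W$ for some $a\in\mathcal A$. Apply Lemma 6 with $K=2$, $j=L$ and all classes equal to $\mathcal C$.

*Part 3.* Let $\mathcal C$ have cost at most $\epsilon$, and let $d(U)$ be its VC dimension on $U$. The constants give $d(U)\ge1$ for nonempty $U$. Suppose a group tree of depth at most $j$ divides $U$ into cells $U_i$, and $(1-\epsilon)^j\ge0.66$. We claim that
$$d(U)\ge\frac1{128}\sum_i d(U_i).\tag{3}$$

We may assume that $d(U)$ is finite. Choose a largest shattered set in each cell, and fix any labeling of their union $S$. At a node of height $h$, some member of $\mathcal C$ is correct on at least a $(1-\epsilon)^h$ fraction of the points of $S$ that reach it. At a leaf this holds by shattering. At an internal node, combine the classifiers of the two children, and apply Lemma 2(a) to the uniform distribution on those of the node's points where the combination is correct. Lemma 4, applied at the root, proves (3).

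Taking $j=\lfloor1/(3\epsilon)\rfloor$ gives $(1-\epsilon)^j\ge2/3$, and so $\mathrm{VC}(\mathcal C)\ge M(j)/128$. For $\epsilon\le1/20$ we may also take $j=8$, since $0.95^8>0.66$. In a complete tree of depth $L$ with every leaf reached, (3) shows that the least value of $d$ on a level grows by a factor of at least $256/128$ with every eight levels climbed. Thus $\mathrm{VC}(\mathcal C)\ge2^{\lfloor L/8\rfloor}$. ∎

**Proof of Corollary 1.** Let $\mathcal G$ consist of the $n$ attributes, so that $L=n$. The cost for $\mathcal G$ is the largest of the costs for its individual groups, and these are equal by symmetry. Apply parts 2 and 3 of Theorem 2. ∎

**Proof of Theorem 4.** Part 1 is proved as in Theorem 2, since Lemmas 2(b), 3 and 7(b) apply to real-valued leaves.

For the lower bounds, round outputs at 1/2. The rounded class has VC dimension at most the pseudo-dimension. Each error after rounding comes from a loss of at least 1/4, so average loss below $0.085$ implies agreement above $0.66$.

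Suppose $L=\infty$ and $\mathcal C$ has cost at most $\epsilon$. Put $j=\lfloor1/(16\epsilon)\rfloor$. Choose one point in each leaf of a complete group tree of depth $j$, and label these points arbitrarily. On the uniform distribution below a node of height $h$, the infimum loss of $\mathcal C$ is at most $h\epsilon$. For $h=0$ use a constant, and for the inductive step use the definition of cost. At the root the infimum is at most 1/16. Lemma 4 now gives dimension at least $2^j/128$.

If $\mathcal G$ shatters $m$ points and $\epsilon\le1/16$, then every labeling of them has infimum loss at most 1/16 under the uniform distribution. The dimension is then at least $m/128$, which proves part 3.

For the upper bound in part 2, put $D=\lceil1/\epsilon\rceil$. Let $\mathcal C$ consist of the group trees of depth at most $D$ in which each leaf at depth $j$ computes
$$\tfrac12+\tfrac iD\big(h(x)-\tfrac12\big)$$
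for some $h\in\mathcal H$ and some integer $0\le i\le D-j$. This class contains $\mathcal H$. The count in Lemma 3, with an extra factor $D+1$ for each leaf, bounds its dimension by $O(vD2^D)$.

Join two such trees under a new root, and lower every positive $i$ by one. Outputs move by at most $1/(2D)$, so either loss moves by at most $1/D\le\epsilon$. All leaves now at depth $D$ or $D+1$ compute the constant 1/2, so the nodes at depth $D$ can be made leaves. The result belongs to $\mathcal C$. ∎

**Proof of Theorem 5, part 1.** We begin with the example. There, any $\gamma_g(a,b)$ equals a constant $y$ outside at most two points. If there are exactly two, choose uniformly among the constant $1-y$ and the two classifiers that make just one of the two exceptions. Each point is wrong with probability 1/3, and Lemma 2(b) applies.

Now let $\mathcal C$ be infinite, with VC dimension $d<\infty$.

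*Step 1: passing to the line.* There is an infinite sequence of points pairwise separated by $\mathcal C$. For $n=1,2,\dots$ in turn, color increasing $n$-tuples by their pattern sets and apply the infinite Ramsey theorem. A diagonal subsequence $x_1,x_2,\dots$ has the property that all increasing $n$-tuples with indices at least $n$ have the same pattern set $\Lambda_n$.

Let $\mathcal C^*$ consist of the functions $\mathbb R\to\{0,1\}$ whose pattern on every increasing $n$-tuple lies in $\Lambda_n$, for every $n$. Projecting $\Lambda_{n'}$ onto any $n$ coordinates gives exactly $\Lambda_n$. By compactness of $\{0,1\}^{\mathbb R}$, the patterns of $\mathcal C^*$ on any $n$ reals are therefore exactly $\Lambda_n$. The class $\mathcal C^*$ contains the constants. It is closed under increasing affine changes of variable, whose results we call *copies*.

No member takes alternating values on $2d+2$ increasing points. Otherwise, choosing one point from each of $d+1$ consecutive pairs would put every pattern in $\Lambda_{d+1}$. So each member has at most $2d+1$ *runs*, meaning maximal intervals on which it is constant. We use the following terms.

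- A run is *long* if it is not a single point. The unbounded runs are the *tails*.
- An *alternation* is a pair of adjacent runs. At least one of the two is long.
- A *breakpoint* is a point of discontinuity.
- A function is *mixed* if it has long runs of both values.

Let $A$ be the largest number of alternations in $\mathcal C^*$. Since the $x_i$ are pairwise separated, $A\ge1$. A member that is not mixed is constant outside at most $A/2$ points.

It suffices to find $t=\gamma_g(a,b)$ with $g,a,b\in\mathcal C^*$, and a probability measure $\mu$ made of finitely many atoms and uniform distributions on intervals, such that
$$\mu(c\ne t)\ge1/3\quad\text{for all }c\in\mathcal C^*.\tag{4}$$
Indeed, the number of breakpoints is bounded, so replacing the uniform parts by fine grids changes the left side by an arbitrarily small amount, uniformly in $c$. The resulting example on $n$ points transfers to $\mathcal C$ on $x_n,\dots,x_{2n-1}$.

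In proving (4) we may complement all members of $\mathcal C^*$, because $\gamma_{1-g}(1-b,1-a)=1-\gamma_g(a,b)$.

*Step 2: no member is mixed.* After complementing if necessary, some member equals 1 at exactly $A/2$ points. Take copies $g,b$ with disjoint supports. Then $t=\gamma_g(1,b)$ equals 1 at exactly $A$ points. Spread mass 2/3 evenly over them, and mass 1/3 uniformly over an interval where $t=0$. A member that is almost everywhere 0 misses at least half of the atoms. A member that is almost everywhere 1 misses the interval. This gives (4).

*Step 3: some member is mixed.* Let $f$ be a mixed member with the largest number $B\ge1$ of alternations. Let $f'$ have $A$ alternations, with $f'=f$ if $A=B$. After complementing if necessary, $f'$ has a tail of value 0. We choose copies $g,b$ of $f$ and a copy $a$ of $f'$ such that:

- $g=0$ near every breakpoint of $b$;
- $g=1$ near every breakpoint of $a$;
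- $a=0$ and $b=1$ near every breakpoint of $g$.

To do so, first place $g$ and $b$. If both tails of $f$ are 0, put all breakpoints of $g$ in the interior of a long 1-run of $b$. If both are 1, put those of $b$ in the interior of a long 0-run of $g$. If they differ, put those of $g$ in the interior of the 1-tail of $b$.

Next place $a$. If both tails of $f'$ are 0, put its breakpoints in the interior of a long 1-run of $g$. Otherwise $f'$ is mixed, so $f'=f$, and we put them in the interior of the 1-tail of $g$.

Now $t=\gamma_g(a,b)$ agrees with $a$, $b$ and $1-g$ near their respective breakpoints, and is locally constant elsewhere. So $t$ has $A+2B$ alternations. It also has a long 1-run, since $g$ is mixed and thus has two adjacent long runs.

For each alternation of $t$, give one unit of weight to each of its two runs. Give a further $A-B$ units to a long 1-run. Spread the weight of each long run uniformly over a bounded subinterval. The total weight is $3(A+B)$. We show that every $c\in\mathcal C^*$ errs on weight at least $A+B$.

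Suppose first that $c$ has at most $B$ alternations. Draw one point from each run of $t$ according to its weight. Of the $A+2B$ consecutive pairs, $c$ separates at most $B$, and it errs on an endpoint of each of the others. Taking expectations gives the bound.

Otherwise $A>B$, and neither $c$ nor $a$ is mixed. If $c$ is almost everywhere 0, it equals 1 on at most $A/2$ atoms, each of weight 2. The 1-runs of $t$ weigh $2A+B$ in total, so $c$ errs on weight at least $A+B$.

If $c$ is almost everywhere 1, it errs on the full weight of the long 0-runs of $t$. Each of the $A$ alternations coming from $a$ gives a unit to such a run. Each of the $B$ alternations of $f$ occurs in $t$ twice, once unchanged and once complemented. One of its two runs is long, so at least one occurrence gives a unit to a long 0-run. The error is again at least $A+B$. Normalizing the weights proves (4). ∎

**Proof of Theorem 5, part 2.** Put $\epsilon=1/40$ and restrict the domain to the $N$ points, which cannot increase the cost. All closeness below is to $\mathcal C$. By Lemma 2(a), every $\gamma_g(a,b)$ with $g,a,b\in\mathcal C$ is $\epsilon$-close. Hence, if $f_1$ and $f_0$ are $\delta$-close and $g\in\mathcal C$, then $\gamma_g(f_1,f_0)$ is $(\delta+\epsilon)$-close. In particular, for $a,b,c\in\mathcal C$, the function
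$$\operatorname{maj}(a,b,c)=\gamma_a\big(\gamma_b(1,c),\gamma_b(c,0)\big)$$
is $2\epsilon$-close.

We show by induction that every group tree with constant leaves is $4\epsilon$-close. If its two subtrees are, then the tree is $5\epsilon$-close. The majority of three independent replacements errs at any point with probability at most $3(5\epsilon)^2\le2\epsilon$. Replacing that majority by a member of $\mathcal C$ adds at most $2\epsilon$, which completes the induction.

Since the points are pairwise separated, every labeling of them is computed by such a tree. Each labeling therefore agrees with a member of $\mathcal C$ on at least $0.9N$ points, and Lemma 4 gives $\mathrm{VC}(\mathcal C)\ge N/128$. ∎
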